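\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bP{\mathbb{P}}
\def\bH{\mathbb{H}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The range of Cartan barycentric trajectories]
{The range of Cartan barycentric trajectories over positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all pairs formed by the Cartan barycenter and the
log-Euclidean mean of a probability measure with finite first moment on
the complex positive definite matrices of a given size. A pair
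$(e^Y,e^M)$ occurs if and only if $(1+\eps)Y-\eps M$ is majorized by $Y$
for some $\eps>0$. This describes all initial velocities of the
barycentric trajectories of Hiai and Lim with given endpoints. For the
position at a time $0<t<1$ we give necessary inequalities that are
sufficient when they hold with a logarithmic margin, and we show on
$2\times2$ matrices that the order of this margin is optimal. As
consequences we find all continuous homogeneous inequalities between the
logarithms of the eigenvalues of $G(\mu)$ and $G(\mu^t)$, and a sharp
bound for the distance from the trajectory to the resolvent of Lim and
P\'alfia.
\end{abstract}

\maketitle

\noindent\textit{2020 Mathematics Subject Classification}. 15A42, 47A64,
15B48, 53C35

\noindent\textit{Key words and phrases.} Positive definite matrix, Cartan
barycenter, Geometric mean flow, Log-Euclidean mean, Majorization,
Ando-Hiai inequality

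\section{Introduction and main theorems}

Let $\bH_m$ be the space of complex $m\times m$ Hermitian matrices and
$\bP_m$ the cone of positive definite ones. We write $\|\cdot\|$ for the
operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm, and put
$$
\ell_Z(A):=\log Z^{-1/2}AZ^{-1/2},\qquad A,Z\in\bP_m.
$$
The Riemannian trace metric on $\bP_m$ has the distance
$d(Z,A)=\|\ell_Z(A)\|_2$ and the geodesics
$X\#_tA=X^{1/2}(X^{-1/2}AX^{-1/2})^tX^{1/2}$. Let $\cP^1(\bP_m)$ be the
set of Borel probability measures with finite first moment for $d$. The
\emph{Cartan barycenter} $G(\mu)$ of $\mu\in\cP^1(\bP_m)$ is the unique
solution $Z$ of the \emph{Karcher equation}
\begin{equation}\label{Karcher}
\int_{\bP_m}\ell_Z(A)\,d\mu(A)=0;
\end{equation}
see \cite[Theorem 3.1]{HL1}. Both $\#_t$ and $G$ commute with congruence
transformations.

Hiai and Lim \cite{HL2} introduced the \emph{geometric mean flow}
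$X\#_t\mu\in\cP^1(\bP_m)$, which is the image of $\mu$ under
$A\mapsto X\#_tA$, and its \emph{Cartan barycentric trajectory}
$$
\beta(t)=\beta_X^\mu(t):=G(X\#_t\mu).
$$
This curve runs from $\beta(0)=X$ to $\beta(1)=G(\mu)$. Their main theorem
states that
\begin{equation}\label{velocity}
\beta'(0)=X^{1/2}\biggl(\int_{\bP_m}\ell_X(A)\,d\mu(A)\biggr)X^{1/2}.
\end{equation}
In particular, $\beta'(0)=0$ exactly when $\beta(1)=X$
\cite[Theorem 3.4]{HL2}. With $\mu^t:=I\#_t\mu$, formula
\eqref{velocity} also shows that $G(\mu^t)^{1/t}$ tends to the
\emph{log-Euclidean mean} $\exp\int\log A\,d\mu(A)$ as $t\to0$.

For $H\in\bH_m$ let $\lambda(H)=(\lambda_1(H),\dots,\lambda_m(H))$ be the
eigenvalues in decreasing order, and let
$\sigma_k(H):=\sum_{i\le k}\lambda_i(H)$. The \emph{majorization}
$H\prec K$ means that $\sigma_k(H)\le\sigma_k(K)$ for all $k$, with
equality for $k=m$. We use the same notation for real vectors. The norm
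inequalities of \cite[Corollary 1.4]{HL2} come from
\begin{equation}\label{AH}
\log G(\mu)\prec\frac1t\log G(\mu^t)\prec\int_{\bP_m}\log A\,d\mu(A),
\qquad0<t\le1.
\end{equation}
This is due to Ando and Hiai \cite{AH} for two matrices, and it rests on
Yamazaki's inequality \cite{Ya} for finitely many. For measures see
\cite{HL1,HL2}. Later, Hiai, Seo and Wada \cite{HSW} obtained
complementary and reverse inequalities, and Hiai \cite{Hi} studied the
equality cases.

We ask the converse question: which velocities and positions can a
trajectory actually have? For the initial velocity the answer is exact.
By congruence invariance it is enough to state it for $X=I$.

\begin{theorem}\label{T:1}
For $Y,M\in\bH_m$ the following are equivalent:
\begin{itemize}
\item[(i)] there is a $\mu\in\cP^1(\bP_m)$ such that $G(\mu)=e^Y$ and
$\int\log A\,d\mu(A)=M$, that is, $\beta_I^\mu(1)=e^Y$ and
$(\beta_I^\mu)'(0)=M$;
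\item[(ii)] there is such a $\mu$ supported on at most $2m^2$ points;
\item[(iii)] $(1+\eps)Y-\eps M\prec Y$ for some $\eps>0$.
\end{itemize}
\end{theorem}

Condition (iii) implies $Y\prec M$ by the convexity of $\sigma_k$, and it
forces $M=0$ when $Y=0$. Unlike \eqref{AH}, it also restricts the
eigenvectors (see Remark \ref{R:explicit}).

Next we prescribe the position $B=\beta_X^\mu(t)$, together with the value
$N$ of the integral in \eqref{Karcher} at a reference point $Z$. The case
$N=0$ amounts to prescribing $G(\mu)=Z$. Let $\Pi_k(V)$ be the compact set
of orthogonal projections $P$ of rank $k$ with $\tr PV=\sigma_k(V)$.

\begin{theorem}\label{T:2}
Let $X,Z,B\in\bP_m$, $N\in\bH_m$ and $0<t\le1$. Put $L:=\ell_Z(X)$,
$V:=\ell_Z(B)$ and
$$
\Delta_k:=(1-t)\sigma_k(L)-\sigma_k(V)+t\min_{P\in\Pi_k(V)}\tr PN,
\qquad1\le k\le m.
$$
Consider the following equations for $\mu\in\cP^1(\bP_m)$:
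\begin{equation}\label{system}
\beta_X^\mu(t)=B,\qquad\int_{\bP_m}\ell_Z(A)\,d\mu(A)=N.
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{system} has a solution, then $\Delta_m=0$ and
$\Delta_k\ge0$ for $k<m$.
\item[(b)] There is a constant $C_m$, depending only on $m$, such that
\eqref{system} has a solution supported on at most $2m^2$ points whenever
$\Delta_m=0$ and
$$
\Delta_k>C_m\log\bigl(1+d(X,Z)\bigr),\qquad1\le k<m.
$$
\item[(c)] For $m=2$, $N=0$ and each fixed $t\in(0,1)$, assertion
{\rm(b)} becomes false, even allowing all $\mu\in\cP^1(\bP_2)$, if the
margin is replaced by a function of $d(X,Z)$ that is $o(\log d(X,Z))$ as
$d(X,Z)\to\infty$.
\end{itemize}
\end{theorem}

Part (a) is close to known results. For $X=I$, $N=0$ and finitely
supported $\mu$, it follows by antisymmetric tensor powers from the
complementary Ando-Hiai inequality
$G(\mu^t)\le\|G(\mu)^{-1}\|^{1-t}G(\mu)$ of \cite{HSW}. Our contribution
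lies mainly in the existence assertions and in (c).

The theorems show how far \eqref{AH} can be improved. Its outer
majorization has a converse when the barycenter has simple spectrum, but
not in general.

\begin{corollary}\label{C:1}
Let $x,y\in\bR^m$ be in decreasing order. If the entries of $y$ are
distinct, then there is a $\mu\in\cP^1(\bP_m)$ with
$\lambda(\log G(\mu))=y$ and $\lambda(\int\log A\,d\mu(A))=x$ if and only
if $y\prec x$. If $y_1=y_k$, then $x_k\ge y_1$ is also necessary. For
instance, $y=(1,1,0)\prec x=(2,0,0)$ does not occur.
\end{corollary}

For a set $\cS\subset\bR^m\times\bR^m$, let $[\cS]$ denote the closure of
$\{cs:c>0,\ s\in\cS\}$. A continuous positively homogeneous function is
nonnegative on $\cS$ if and only if it is nonnegative on $[\cS]$. Thus the
next corollary determines all inequalities of this kind between the
logarithms of the eigenvalues of $G(\mu)$ and $G(\mu^t)$.

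\begin{corollary}\label{C:2}
Let $m\ge2$ and $0<t<1$. Let $\cS_t$ be the set of pairs
$\bigl(\lambda(\log G(\mu)),\lambda(\log G(\mu^t))\bigr)$ with
$\mu\in\cP^1(\bP_m)$. Then
\begin{equation}\label{cone1}
[\cS_t]=\bigl\{\bigl(\lambda(Y),\lambda(Y-(1-t)W)\bigr):
Y,W\in\bH_m,\ W\prec Y\bigr\}.
\end{equation}
In particular, for each unitarily invariant norm,
\begin{equation}\label{norms}
t\,|||\log G(\mu)|||\le|||\log G(\mu^t)|||\le(2-t)\,|||\log G(\mu)|||,
\end{equation}
and both constants are best possible.
\end{corollary}

So a trajectory can travel almost twice as far from its starting point as
the barycenter at which it ends.

In \cite[Section 4(3)]{HL2} Hiai and Lim asked for relations between
$\beta_X^\mu(t)$ and the \emph{resolvent} of Lim and P\'alfia \cite{LP}
with parameter $t/(1-t)$, namely
$$
J:=G\bigl(t\mu+(1-t)\delta_X\bigr).
$$
Taking $Z=J$ in Theorem \ref{T:2} gives the following answer.

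\begin{corollary}\label{C:3}
Let $m\ge2$ and $0<t<1$. Let $\mathcal R_t$ be the set of pairs
$\bigl(\lambda(\ell_J(X)),\lambda(\ell_J(\beta_X^\mu(t)))\bigr)$ with
$X\in\bP_m$ and $\mu\in\cP^1(\bP_m)$. Then $[\mathcal R_t]$ consists of
the pairs $(l,v)$ of decreasingly ordered vectors such that
\begin{equation}\label{cone2}
v\prec(1-t)(l_i-l_{m+1-i})_{i=1}^m.
\end{equation}
In particular, $\det\beta_X^\mu(t)=\det J$ and
\begin{equation}\label{dist}
d(\beta_X^\mu(t),J)\le2(1-t)\,d(X,J),
\end{equation}
where the constant is best possible.
\end{corollary}

Section 2 contains the necessary conditions. The theorems are proved in
Section 3 and the corollaries in Section 4.

\section{Majorizations along the geometric mean flow}

We shall use Ky Fan's maximum principle (see \cite{Bh}): an orthogonal
projection $P$ of rank $k$ satisfies $\tr PH\le\sigma_k(H)$. Equality
holds exactly when the range of $P$ is spanned by orthonormal eigenvectors
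for $\lambda_1(H),\dots,\lambda_k(H)$. For $V\in\bH_m$ put
$$
\cC(V):=\{c(V-W):c\ge0,\ W\in\bH_m,\ W\prec V\}.
$$
This is a convex cone, in general not closed. Condition (iii) of Theorem
\ref{T:1} says that $M-Y\in\cC(Y)$. By Ky Fan's principle,
\begin{equation}\label{dual}
\tr D=0,\qquad\tr PD\ge0\qquad(D\in\cC(V),\ P\in\Pi_k(V)).
\end{equation}

Recall that the mean of an integrable random vector with values in a
convex subset of $\bR^n$ belongs to that subset, closed or not. Indeed,
otherwise the subset lies on one side of a hyperplane through the mean.
The vector then lies in this hyperplane almost surely, and one concludes
by induction on $n$. For a convex cone the same holds for integrals
against any $\sigma$-finite measure, since a positive density can be
absorbed into the integrand.

\begin{lemma}\label{L:cone}
For $V\in\bH_m$, $B=e^V$ and $E\in\bP_m$,
$$
\log E-\ell_B(E)-V\in\cC(V).
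$$
\end{lemma}

\begin{proof}
For $0\le\tau\le1$ let $E_\tau:=e^{(\tau-1)V/2}Ee^{(\tau-1)V/2}$ and
$H_\tau:=\log E_\tau$. Then $H_0=\ell_B(E)$, $H_1=\log E$ and
$E_\tau'=(VE_\tau+E_\tau V)/2$. Fix $\tau$ and take an orthonormal
eigenbasis of $H_\tau$, with eigenvalues $h_j$. The divided difference
formula for the derivative of the logarithm gives
$$
(H_\tau')_{jk}=\varphi(h_j-h_k)V_{jk},\qquad
\varphi(x):=\frac x2\coth\frac x2,\quad\varphi(0):=1.
$$
Since $\int_0^\infty(2-2\cos ux)ae^{-au}\,du=2x^2/(x^2+a^2)$ for $a>0$, we
have
$$
\varphi(x)-1=\sum_{n=1}^\infty\frac{2x^2}{x^2+4\pi^2n^2}
=\int_0^\infty(2-2\cos ux)\,w(u)\,du,
$$
where $w(u):=\sum_{n\ge1}2\pi ne^{-2\pi nu}=\pi/(2\sinh^2\pi u)$.
Therefore $H_1-H_0-V$ equals
$$
\int_0^1\!\!\int_0^\infty
\bigl(2V-e^{iuH_\tau}Ve^{-iuH_\tau}-e^{-iuH_\tau}Ve^{iuH_\tau}\bigr)
w(u)\,du\,d\tau.
$$
The matrix in parentheses belongs to $\cC(V)$, and its norm is
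$O(\min\{u^2,1\})$ uniformly in $\tau$. Hence the integral converges
absolutely and belongs to $\cC(V)$.
\end{proof}

\begin{remark}
Lemma \ref{L:cone} and \eqref{dual} give
$\tr f(B)(\log E-\ell_B(E)-\log B)\ge0$ for increasing $f$. For $f(x)=x$
this is an inequality of Hiai and Petz \cite{HP}. For general $f$ it also
follows by differentiating the Araki-type inequality of Liu and Cheng
\cite{LC} at exponent zero. Theorem \ref{T:1} requires membership in the
cone itself, rather than in its closure. The use of Fourier transforms of
hyperbolic functions is a familiar method for matrix means; see
\cite{HK}.
\end{remark}

The next lemma is a routine application of the antisymmetric tensor
technique of \cite{AH}.

\begin{lemma}\label{L:maj}
For $X,A\in\bP_m$ and $0\le t\le1$,
$$
\log(X\#_tA)-t\log A\prec(1-t)\log X.
$$
\end{lemma}

\begin{proof}
The traces agree. By the monotonicity of $\#_t$ we have
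$X\#_tA\le\|X\|^{1-t}A^t$. As the logarithm is operator monotone, the
required inequality holds for $\sigma_1$. Apply it to the antisymmetric
powers $\wedge^kX$ and $\wedge^kA$. We have
$(\wedge^kX)\#_t(\wedge^kA)=\wedge^k(X\#_tA)$ and
$\log\wedge^kA=(\log A)^{[k]}$, where the additive compound $H^{[k]}$ is
linear in $H$ and has largest eigenvalue $\sigma_k(H)$. This gives the
inequality for $\sigma_k$.
\end{proof}

\section{Proofs of Theorems \ref{T:1} and \ref{T:2}}

In view of \eqref{Karcher}, both equations in \eqref{system} are linear in
$\mu$. If they have no solution, there is a separating linear functional.
The first lemma finds its form by letting $A$ tend to infinity in rank one
directions.

\begin{lemma}\label{L:rigid}
Let $X,B\in\bP_m$, $Q,Q'\in\bH_m$ and $0<t\le1$. Assume that
$$
A\longmapsto t\tr Q\log A-\tr Q'\ell_B(X\#_tA)
$$
is bounded below on $\bP_m$. Then $Q=Q'$, and in some orthonormal basis
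both $Q$ and $B$ are diagonal with entries in decreasing order.
\end{lemma}

\begin{proof}
For $x\in\bC^m\setminus\{0\}$ let $P_x$ be the orthogonal projection onto
$\bC x$, and put $q(x):=\tr QP_x$ and $q'(x):=\tr Q'P_x$. For families in
$\bP_m$ indexed by $R\ge0$, write $E_R\asymp F_R$ if
$c^{-1}F_R\le E_R\le cF_R$ with $c$ independent of $R$. In this case
$\log E_R-\log F_R$ is bounded, by operator monotonicity.

Let $x$ be a unit vector and $A_R^\pm:=\exp(\pm RP_x/t)$. The monotonicity
of $\#_t$ gives $X\#_tA_R^\pm\asymp e^{\pm RP_x}$. For $F\in\bP_m$,
$$
Fe^{RP_x}F=F^2+(e^R-1)\|Fx\|^2P_{Fx}\asymp e^{RP_{Fx}}.
$$
Use this with $F=B^{-1/2}$, and after inversion with $F=B^{1/2}$. We get
$$
\ell_B(X\#_tA_R^\pm)=\pm RP_{B^{\mp1/2}x}+O(1).
$$
Letting $R\to\infty$ in the assumption yields
\begin{equation}\label{interlace}
q'(B^{-1/2}x)\le q(x)\le q'(B^{1/2}x),\qquad x\ne0.
\end{equation}
Hence $q(x)\le q(Bx)$ and $q'(x)\le q'(Bx)$ for all $x\ne0$.

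Let $u,v$ be eigenvectors of $B$ with respective eigenvalues $a>b$, and
let $x=u+\zeta v$ with $\zeta\ne0$. The projection $P_{B^nx}$ tends to
$P_u$ as $n\to\infty$ and to $P_v$ as $n\to-\infty$. Since $q(B^nx)$ is
nondecreasing in $n$,
\begin{equation}\label{order}
q(v)\le q(u+\zeta v)\le q(u).
\end{equation}
Thus $u$ maximizes the Rayleigh quotient of $Q$ on the span of $u$ and
$v$, so that $\langle Qu,v\rangle=0$. It follows that $Q$ leaves each
eigenspace of $B$ invariant. The same argument applies to $Q'$. By
\eqref{interlace} we have $q=q'$ on each eigenspace, and hence $Q=Q'$.
Finally, diagonalize $Q$ in decreasing order within each eigenspace of
$B$. By \eqref{order} the resulting basis has the required property.
\end{proof}

The second lemma provides a matrix on which to test the functional. When
$X$ is diagonal with decreasing entries one can take $A=X^{-(1-t)/t}$. The
point is that a small rotation of the same diagonal matrix works for any
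position of the eigenvectors of $X$.

\begin{lemma}\label{L:test}
There is a constant $c_m$, depending only on $m$, with the following
property. Let $L\in\bH_m$, $X=e^L$, $0<t\le1$ and
$\eta:=c_m\log(1+\|L\|)$. For any orthonormal basis there is an
$A\in\bP_m$ such that, in this basis,
$$
\|\log(X\#_tA)\|\le\eta,\qquad
\bigl|t(\log A)_{ii}+(1-t)\lambda_i(L)\bigr|\le\eta\quad(1\le i\le m).
$$
\end{lemma}

\begin{proof}
Put $R:=\|L\|$. If $R\le4$, take $A=I$. Both quantities are then at most
$R\le3\log(1+R)$. Assume that $R>4$ and put $\delta:=R^{-1/2}<1/2$. Write
$X=We^\Lambda W^*$ with $W$ unitary and $\Lambda=\diag\lambda(L)$. Below,
$c$ denotes constants depending only on $m$, and $n:=m(m+1)/2$. We first
find a factorization
\begin{equation}\label{factor}
W=UST,\qquad\|U-I\|\le c\delta,\qquad
\|S^{\pm1}\|_2,\|T^{\pm1}\|_2\le\kappa:=c\delta^{-n},
\end{equation}
with $U$ unitary, $S$ lower triangular and $T$ upper triangular.

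The $k$th leading principal minor $p_k(z)$ of $W+zI$ is a monic polynomial
of degree $k$, and $|p_k(z)|\le2^k$ for $|z|\le1$. By Cauchy's estimate
for the leading coefficient, there is a $z$ with $|z|=\delta$ and
$|p_1(z)\cdots p_m(z)|\ge\delta^n$. Hence $|p_k(z)|\ge(\delta/2)^n$ for
every $k$. Gaussian elimination gives $W+zI=S_1T$ with $S_1$ unit lower
triangular and $T$ upper triangular. Each nonzero entry of these factors
is a minor of $W+zI$ divided by $1$ or by some $p_k(z)$. So their norms
are at most $c\delta^{-n}$. Since $\|(W+zI)^{-1}\|\le2$, the same is true
of $S_1^{-1}=T(W+zI)^{-1}$ and $T^{-1}=(W+zI)^{-1}S_1$.

For $\|K\|<1$, the Gram-Schmidt process gives $(I+K)^{-1}=US_0$ with $U$
unitary and $S_0$ lower triangular with positive diagonal. The factor $U$
is a smooth function of $K$ and equals $I$ at $K=0$. Therefore
$\|U-I\|\le c\|K\|$ for $\|K\|\le1/2$, and there also
$\|S_0^{\pm1}\|\le2$. Take $K=zW^*$. Then
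$W=(I+K)^{-1}(W+zI)=US_0S_1T$, which proves \eqref{factor} with
$S=S_0S_1$.

Now let $\gamma:=(1-t)/t$ and $A:=Ue^{-\gamma\Lambda}U^*$. By congruence
invariance,
\begin{equation}\label{congr}
X\#_tA=US\Bigl[(Te^\Lambda T^*)\#_t
\bigl(S^{-1}e^{-\gamma\Lambda}(S^{-1})^*\bigr)\Bigr]S^*U^*.
\end{equation}
The diagonal of $\Lambda$ is decreasing. Hence the entries of
$e^{-\Lambda/2}T^{\pm1}e^{\Lambda/2}$ and of
$e^{\gamma\Lambda/2}S^{\pm1}e^{-\gamma\Lambda/2}$ are dominated in modulus
by those of $T^{\pm1}$ and $S^{\pm1}$, respectively. These four matrices
thus have norm at most $\kappa$, and so
\begin{gather*}
\kappa^{-2}e^\Lambda\le Te^\Lambda T^*\le\kappa^2e^\Lambda,\\
\kappa^{-2}e^{-\gamma\Lambda}\le S^{-1}e^{-\gamma\Lambda}(S^{-1})^*
\le\kappa^2e^{-\gamma\Lambda}.
\end{gather*}
Since $e^\Lambda\#_te^{-\gamma\Lambda}=I$, monotonicity and \eqref{congr}
give $\kappa^{-4}I\le X\#_tA\le\kappa^4I$. Thus
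$\|\log(X\#_tA)\|\le4\log\kappa\le c\log(1+R)$. Finally,
$$
t(\log A)_{ii}+(1-t)\lambda_i(L)
=(1-t)\sum_{j\ne i}|U_{ij}|^2\bigl(\lambda_i(L)-\lambda_j(L)\bigr),
$$
and the modulus of this is at most $2R\|U-I\|^2\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
Applying the congruence by $Z^{-1/2}$, we may assume that $Z=I$, $X=e^L$
and $B=e^V$.

(a) Let $\mu$ solve \eqref{system} and let $P\in\Pi_k(V)$. Apply Lemma
\ref{L:cone} and \eqref{dual} to $E=X\#_tA$, and integrate. Since
$\int\ell_B(X\#_tA)\,d\mu(A)=0$, we obtain
\begin{equation}\label{necessary}
\sigma_k(V)-t\tr PN
\le\int_{\bP_m}\tr P\bigl(\log(X\#_tA)-t\log A\bigr)\,d\mu(A).
\end{equation}
By Lemma \ref{L:maj} the right-hand side is at most $(1-t)\sigma_k(L)$.
For $k=m$ both inequalities are equalities.

(b) Put $C_m:=2mc_m$ and define
$$
\Phi(A):=\bigl(t\log A-tN,\ \ell_B(X\#_tA)\bigr),\qquad A\in\bP_m.
$$
The equations \eqref{system} say that $\int\Phi\,d\mu=0$. Since
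$\Delta_m=0$, the map $\Phi$ takes values in the Euclidean space
$$
\mathcal E:=\{(H,K)\in\bH_m\oplus\bH_m:\tr H=\tr K\}
$$
of dimension $2m^2-1$. By Carath\'eodory's theorem it is enough to show
that $0$ lies in the convex hull of $\Phi(\bP_m)$.

Suppose it does not. In finite dimensions a point outside a convex set,
closed or not, can be weakly separated from it. So there is a nonzero
$(Q,-Q')\in\mathcal E$ whose inner product with every $\Phi(A)$ is
nonnegative. By Lemma \ref{L:rigid} we have $Q=Q'$, and thus $Q$ is
nonzero and traceless. The separation now reads
\begin{equation}\label{separation}
\tr QD(A)\ge0,\qquad D(A):=t\log A-tN-\ell_B(X\#_tA),
\end{equation}
for all $A\in\bP_m$, where $\tr D(A)=0$. In the basis given by Lemma
\ref{L:rigid}, let $P_k$ be the projection onto the first $k$ coordinates.
Then $P_k\in\Pi_k(V)$ and $Q=\alpha I+\sum_{k<m}\alpha_kP_k$, where the
$\alpha_k$ are nonnegative and not all zero.

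Choose $A$ by Lemma \ref{L:test} for this basis. From
$X\#_tA\ge e^{-\eta}I$ we get $\ell_B(X\#_tA)\ge-V-\eta I$. Hence, for
$k<m$,
\begin{align*}
\tr P_kD(A)&\le-(1-t)\sigma_k(L)-t\tr P_kN+\sigma_k(V)+2k\eta\\
&\le-\Delta_k+C_m\log(1+\|L\|)<0,
\end{align*}
because $\|L\|\le d(X,Z)$. This gives $\tr QD(A)<0$, contrary to
\eqref{separation}.

(c) Let $X=\diag(e^a,e^{-a})$ and $B=\diag(e^{-b},e^b)$ with $a\ge1$ and
$b>0$, and let $N=0$. Then $\Delta_2=0$, $\Delta_1=(1-t)a-b$ and
$d(X,Z)=\sqrt2\,a$. If \eqref{system} has a solution, then
\eqref{necessary} gives $b\le\sup_Ah(A)$, where
$$
h(A):=\bigl(\log(X\#_tA)-t\log A\bigr)_{22}.
$$
We claim that
\begin{equation}\label{hbound}
h(A)\le\max\bigl\{\log4,\ \tfrac12\log a,\ (1-t)(a-\log a+\log2)\bigr\}.
\end{equation}
Granting this, take $b=(1-t)(a-\frac12\log a)$. For large $a$ there is no
solution, although $\Delta_1=\frac12(1-t)\log a$. This proves (c).

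It remains to verify \eqref{hbound}. The function $h$ is continuous and is
unchanged when $A$ is multiplied by a positive scalar. So we may assume
that $\det A=1$ and that $A$ is not diagonal. The matrices of determinant
one in $\bP_2$, with the distance $d/\sqrt2$, form the hyperbolic
$3$-space of curvature $-1$. Put $E:=X\#_tA$, and let $r,\rho,s$ be the
hyperbolic lengths of the segments $IA$, $IE$, $XA$. Let $\xi$ and $\xi'$
be the cosines of the angles that $IA$ and $IE$ make with $IX$. Then
$(\log A)_{22}=-r\xi$ and $(\log E)_{22}=-\rho\xi'$. Since $E$ lies on the
segment $XA$, we have $\xi'\ge\xi$. Hence
$$
h(A)=tr\xi-\rho\xi'\le(tr-\rho)\xi.
$$
The law of cosines gives
\begin{align*}
\cosh s&=\cosh(a-r)+(1-\xi)\sinh a\sinh r,\\
\cosh ts&=\cosh a\cosh\rho-\xi'\sinh a\sinh\rho.
\end{align*}

Suppose that $\xi\le0$. If $\xi'\ge0$, then $h(A)\le0$. If $\xi'<0$, then
$e^{ts}\ge e^{a+\rho}/4$. Together with $s\le a+r$ this gives
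$\rho-tr\le\log4$, and so $h(A)\le\log4$.

Suppose that $\xi>0$. Since $h(A)\le r$, we may assume that
$r\ge\frac12\log a$. Then $e^{-2\min\{a,r\}}\le1/a$. With
$\omega:=(1-\xi)a/2$ we obtain
$$
e^s\le2e^{|a-r|}+\tfrac12(1-\xi)e^{a+r}\le\frac{e^{a+r}}a(2+\omega).
$$
The triangle inequality $\rho\ge r-(1-t)s$ gives $tr-\rho\le(1-t)(s-r)$.
Using $a-\log a\ge a/2$, we conclude that
\begin{align*}
\frac{h(A)}{1-t}&\le\xi\bigl(a-\log a+\log(2+\omega)\bigr)\\
&\le a-\log a-\omega+\log(2+\omega)\le a-\log a+\log2.
\end{align*}
This proves \eqref{hbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
The implication (ii)$\Rightarrow$(i) is trivial. Assume (i). Apply Lemma
\ref{L:cone} with $V=Y$ and $E=A$, and integrate against $\mu$. By
\eqref{Karcher} we get $M-Y\in\cC(Y)$, which is (iii).

We prove (iii)$\Rightarrow$(ii) by induction on $m$. For $m=1$ we have
$M=Y$, and a point mass works. Let $m\ge2$ and
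$W:=(1+\eps)Y-\eps M\prec Y$. Then $\tr M=\tr Y$, and
\begin{equation}\label{face}
\eps\tr P(M-Y)=\sigma_k(Y)-\tr PW\ge\sigma_k(Y)-\sigma_k(W)\ge0
\end{equation}
for $P\in\Pi_k(Y)$. Suppose first that the left-hand side is positive for
all $k<m$ and all $P\in\Pi_k(Y)$. Then Theorem \ref{T:2}(b) applies with
$X=Z=I$, $t=1$, $B=e^Y$ and $N=M$, since the margin is zero and
$\Pi_k(Y)$ is compact.

Otherwise equality holds throughout \eqref{face} for some $k<m$ and
$P\in\Pi_k(Y)$. Then $P\in\Pi_k(W)$ and $\sigma_k(W)=\sigma_k(Y)$. With
respect to the range and the kernel of $P$ we have $Y=Y_1\oplus Y_2$ and
$W=W_1\oplus W_2$, where the first blocks carry the $k$ largest
eigenvalues. It follows that $W_j\prec Y_j$ for $j=1,2$. Hence
$M=M_1\oplus M_2$, and each pair $(Y_j,M_j)$ satisfies (iii). Let $\mu_j$
be the measures given by the induction hypothesis. The image of
$\mu_1\times\mu_2$ under $(A_1,A_2)\mapsto A_1\oplus A_2$ is finitely
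supported, and it satisfies (i) by \eqref{Karcher}. Carath\'eodory's
theorem in $\mathcal E$ reduces its support to at most $2m^2$ points.
\end{proof}

\begin{remark}\label{R:explicit}
Let $Y=\diag(y_1,\dots,y_m)$ with $y_1>\dots>y_m$. Then (iii) holds if and
only if $\tr M=\tr Y$ and, for each $k<m$,
$$
M_{11}+\dots+M_{kk}\ge y_1+\dots+y_k,
$$
with equality allowed only when $M$ is block diagonal with respect to
$\bC^k\oplus\bC^{m-k}$. The necessity was shown in the above proof. For
the sufficiency, split $M$ and $Y$ at every $k$ where equality holds, and
use in each block the expansion
$\lambda_i((1+\eps)Y-\eps M)=y_i-\eps(M_{ii}-y_i)+O(\eps^2)$. In
particular, when all these inequalities are strict, the off-diagonal
entries of the Hermitian matrix $M$ are arbitrary.
\end{remark}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{C:1}]
The necessity of $y\prec x$ is \eqref{AH}. Suppose that $y\prec x$ and
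that the entries of $y$ are distinct. For small $\eps>0$ the vector
$(1+\eps)y-\eps x$ is decreasing, and hence it is majorized by $y$. So
Theorem \ref{T:1} applies to $Y=\diag y$ and $M=\diag x$.

For the second assertion, let $Y=\log G(\mu)$ and
$M=\int\log A\,d\mu(A)$. By \eqref{face} we have
$\langle Mu,u\rangle\ge y_1$ for every unit vector $u$ in the top
eigenspace of $Y$. If $y_1=y_k$, this space has dimension at least $k$,
and the minimax principle gives $x_k\ge y_1$.
\end{proof}

For the next proof we need Klyachko's theorem \cite{Kl} in the following
form. For fixed decreasingly ordered $a,b\in\bR^m$, the vectors
$\lambda(H+K)$ and $\lambda(\log e^{H/2}e^Ke^{H/2})$ range over the same
set as $H,K\in\bH_m$ vary subject to $\lambda(H)=a$ and $\lambda(K)=b$.

\begin{proof}[Proof of Corollary \ref{C:2}]
The right-hand side of \eqref{cone1} is invariant under positive
dilations. It is closed by compactness, since $W\prec Y$ implies
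$\|W\|\le\|Y\|$. Given $\mu$, write $G(\mu)=e^Y$ and
$G(\mu^t)=e^{Y/2}e^Ve^{Y/2}$. Theorem \ref{T:2}(a) with $X=I$, $Z=e^Y$ and
$N=0$ gives $V\prec-(1-t)Y$. By Klyachko's theorem,
$\lambda(\log G(\mu^t))=\lambda(Y+V')$ for some $V'\in\bH_m$ with
$\lambda(V')=\lambda(V)$. Since $W:=-V'/(1-t)\prec Y$, this proves the
inclusion $\subset$.

Conversely, let $W\prec Y$. If $Y$ is scalar, then $W=Y$, and a point mass
realizes the pair. Otherwise, moving $W$ slightly towards $(\tr Y/m)I$, we
may assume that $\sigma_k(-W)<\sigma_k(-Y)$ for all $k<m$. For $R>0$,
Klyachko's theorem gives $Y_R,V_R\in\bH_m$ with the eigenvalues of $RY$
and $-R(1-t)W$, respectively, such that $B:=e^{Y_R/2}e^{V_R}e^{Y_R/2}$
satisfies
$$
\lambda(\log B)=R\lambda(Y-(1-t)W).
$$
For $X=I$, $Z=e^{Y_R}$ and $N=0$ we have
$$
\Delta_k=R(1-t)\bigl(\sigma_k(-Y)-\sigma_k(-W)\bigr),\qquad
d(X,Z)=R\|Y\|_2.
$$
For large $R$, Theorem \ref{T:2}(b) shows that $R$ times the given pair
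belongs to $\cS_t$. This proves \eqref{cone1}.

Since $W\prec Y$ implies $|||W|||\le|||Y|||$, we get \eqref{norms} from
the triangle inequality. The choices $Y=\diag(1,0,\dots,0,-1)$ and
$W=\pm Y$ in \eqref{cone1} show that neither constant can be improved.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:3}]
By \eqref{Karcher}, in the notation of Theorem \ref{T:2} we have $Z=J$ if
and only if $tN=-(1-t)L$. Part (a) of that theorem and Ky Fan's principle
then give
$$
\sigma_k(V)\le(1-t)\bigl(\sigma_k(L)+\sigma_k(-L)\bigr),\qquad\tr V=0.
$$
This is \eqref{cone2}, which is a closed homogeneous condition.

Conversely, let $(l,v)$ satisfy \eqref{cone2}. If $l$ is constant, then
$v=0$, and $(l,0)$ is a limit of pairs $(l',0)$ with $l'$ nonconstant. So
we may assume that $l$ is nonconstant. Then the $k$th partial sum of the
right-hand side of \eqref{cone2} is positive for $k<m$. Shrinking $v$
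slightly and then perturbing it with its sum fixed, we may assume that its
entries are distinct and that the inequalities in \eqref{cone2} are strict
for $k<m$. Take
$$
Z=I,\quad L=R\diag(l_m,\dots,l_1),\quad V=R\diag v,\quad
N=-\frac{1-t}tL,
$$
with $X=e^L$ and $B=e^V$. Each $\Pi_k(V)$ consists of a single projection,
and
$$
\Delta_k=R\sum_{i\le k}\bigl((1-t)(l_i-l_{m+1-i})-v_i\bigr).
$$
For large $R$, Theorem \ref{T:2}(b) gives $(Rl,Rv)\in\mathcal R_t$.

Taking sums and Euclidean norms in \eqref{cone2} yields the determinant
identity and \eqref{dist}. The pair $l=(1,0,\dots,0,-1)$, $v=2(1-t)l$
shows that the constant is best possible.
\end{proof}

\section{Final remarks and open problems}

(1)\enspace Section 4(3) of the arXiv version of \cite{HL2} states that
$\beta_X^\mu(t)\le J$. By Corollary \ref{C:3} the two matrices have the
same determinant, so they are comparable only when they coincide. For every
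$m\ge2$ and $0<t<1$ the same corollary gives examples in which they
differ, and so that inequality fails. Its derivation uses the stochastic
order relation $X\#_t\mu\le t\mu+(1-t)\delta_X$, which is already false
for $m=1$, $X=1$ and $\mu=\delta_2$. The theorems of \cite{HL2} do not
depend on this remark.

(2)\enspace By \cite[Theorem 3.4]{HL2}, a nonconstant trajectory never
returns to its starting point. It can, however, reach its endpoint early.
Let $m\ge2$ and $0<t<1$, and let $X,Z\in\bP_m$ have equal determinants.
Then $L=\ell_Z(X)$ is traceless, so $\sigma_k(L)\ge\|L\|/(m-1)$ for $k<m$
by the concavity of $k\mapsto\sigma_k(L)$. If $d(X,Z)$ is large enough in
terms of $m$ and $t$, Theorem \ref{T:2}(b) applies with $B=Z$ and $N=0$.
It gives a finitely supported $\mu$ with
$$
G(X\#_t\mu)=G(\mu)=Z\ne X.
$$

(3)\enspace Our construction does not control the weights or the condition
numbers of the points in the support. It therefore does not determine the
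best inequalities under spectral bounds on the support, such as the
Kantorovich type inequalities of \cite{HSW}. We also do not know whether
$2m^2$ in Theorem \ref{T:1} can be replaced by a number independent of
$m$.

(4)\enspace For $0<t<1$ and $X\ne Z$, Theorem \ref{T:2} leaves the exact
boundary of the range undetermined within the logarithmic margin. The
analogous problem for three or more points of one trajectory is also left
open here, as is the comparison with the gradient flow asked for in
\cite{HL2}.

\end{document}
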